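# Lin's Theorem for Dynamic Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent knows which variables of a stochastic network influence which, but not the probabilities involved. Which variables must it intervene on to steer the joint distribution of the whole network? We answer this question for time-invariant dynamic Causal Bayesian Networks (CBNs) with $n$ variables of $q\ge2$ states each. (i) With coordinated interventions, the criterion is exactly Lin's criterion for linear systems: no inaccessible node and no dilation. When it holds, almost every parametrization lets the agent reach an open set of the $(q^n-1)$-dimensional simplex in $n$ steps. When it fails, no parametrization does so at any horizon. (ii) If each driver acts separately on what it sees of its ancestors, exactly one more condition is needed, namely aperiodicity. (iii) For $q\ge3$, we characterize the networks controlled by one driver that sees only its parents. The main tool transfers rank conditions from linear systems in positive characteristic to real stochastic networks. It also yields a sufficient condition for target control and an exact criterion for observability.

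## 1 Introduction

Lin (1974) showed that the controllability of a linear system is decided, for almost all values of its coefficients, by its graph. Liu, Slotine and Barabási (2011) deduced that a maximum matching identifies the driver nodes of a network. Many networks to which this recipe is applied are discrete, nonlinear and noisy. For deterministic Boolean networks it is known to give wrong answers (Gates and Rocha 2016).

Nobandegani and Psaromiligkos (2015) asked for a probabilistic counterpart of this theory, set in CBNs. They introduced a hierarchy of Intervention Policies (IPs), in which a *class-$j$* driver sees its ancestors up to $j$ levels back. They then identified a set of drivers that does as well as the set of all intervenable variables. Their result compares driver sets. It does not say when a driver set has full control, which is the question that Lin's theorem answers.

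We answer that question for CBNs that evolve in time. The object to be steered is the joint distribution of the variables, including correlations of every order. It has exponentially many degrees of freedom, whereas a network of bounded in-degree has $O(n)$ parameters, reused at every step. One would therefore expect many obstructions that linear systems lack. We show that there are none for a coordinated agent (Theorem 1), and exactly one at the top of the hierarchy (Theorem 2). In class 1, a single driver suffices on a large and explicit family of graphs (Theorem 3).

## 2 Notation and Terminology

Let $G=(V,E)$ be a directed graph on $n$ nodes, with cycles and loops allowed. For $S\subseteq V$, let $pa(S)$ and $ch(S)$ be the sets of all parents and all children of members of $S$. These may intersect $S$. A *cycle cover* is a family of disjoint directed cycles containing every node. By Hall's theorem, one exists iff $|pa(S)|\ge|S|$ for all $S\subseteq V$. A *source component* is a strongly connected component that no edge enters from outside.

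Each node takes values in $Q=\{0,\dots,q-1\}$, and $\Omega=Q^V$.

**Def. (Dynamic CBN):** A *parametrization* $\theta$ gives each node $v$ a Conditional Probability Distribution (CPD) $\theta_v$ on $Q$, given the values of $pa(v)$. The random state $\mathbf z_t\in\Omega$ evolves by
$$\mathbb P(\mathbf z_t=z'\mid \mathbf z_{t-1}=z)=\prod_{v\in V}\theta_v(z'_v\mid z_{pa(v)}).$$
The CPDs do not depend on $t$. Except in Proposition 2, the initial state is fixed, and we label the values so that it is $0$.

The variables $\mathbf z_{t,v}$ form an ordinary CBN, called the *unrolled* network. The *final law* at horizon $T$ is the distribution of $\mathbf z_T$. Laws are row vectors in $\mathbb R^\Omega$, and $\delta_z$ is the point mass at $z$. "Almost every" refers to Lebesgue measure on CPDs. A CPD is *quiet* if it outputs $0$ with certainty when all parents are $0$.

## 3 Motivating Examples

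*A fork.* Let a driver $x$ be the only parent of two nodes. Their joint law is always a mixture of $q$ fixed distributions, so almost all of their $q^2-1$ degrees of freedom are out of reach. This is Lin's dilation.

*A star with memory.* Let a binary driver $x$ feed 17 binary nodes, each of which has a loop and no other parent. There are only 16 Boolean rules in two arguments. Under deterministic rules, two of the nodes therefore remain equal forever. Nevertheless, Theorem 1 shows that almost every stochastic parametrization is controllable. In particular, that theorem cannot be proved by exhibiting a controllable deterministic network.

*A ring.* Let $G$ be a directed cycle with $n\ge2$ and one driver. An agent that draws a whole input sequence at random can correlate the nodes. A driver that consults only its ancestors cannot, because the unrolled network consists of $n$ disjoint chains. By Theorem 3, for $q\ge3$ a single loop added anywhere removes this obstruction.

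## 4 Intervention Policy

Let $X\subseteq V$ be the set of drivers. At every time $t\ge1$, the agent replaces the mechanism of $\mathbf z_{t,x}$ for each $x\in X$. We consider two kinds of policy.

- **Random schedules.** A *schedule* $w\in(Q^X)^T$ is the sequence of atomic interventions $do(\mathbf z_{t,x}=w_{t,x})$. The agent draws one in advance from a distribution of its choice and observes nothing.
- **Class-$j$ IPs, $0\le j\le\infty$.** Each $\mathbf z_{t,x}$ receives a CPD that may vary with $t$. It may depend on the ancestors of $\mathbf z_{t,x}$, in the non-intervened unrolled network, that lie at most $j$ steps back. The CPDs randomize independently.

The second item is the hierarchy of Nobandegani and Psaromiligkos, applied to the unrolled network.

## 5 Structural Controllability: Formalization and Results

**Def. (Control):** Given $\theta$, a horizon $T$ and a family of policies, $X$ *controls* $G$ if the attainable final laws contain a nonempty open subset of the simplex on $\Omega$. It *structurally controls* $G$ if, for some $T$, this holds for almost every $\theta$.

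For random schedules, control means that the final laws of the schedules span $\mathbb R^\Omega$. Equivalently, every nonconstant payoff on $\Omega$ has a maximal expectation strictly above its minimal one.

Two conditions on the graph will be used.

- **(L)** Every node is reachable from $X$, and $|pa(S)|\ge|S|$ for every $S\subseteq V\setminus X$.
- **(A)** $G$ has exactly one source component. That component contains a driver and a cycle, and the lengths of its cycles have greatest common divisor 1.

Condition (L) is Lin's condition, and a set $S$ violating its second part is a *dilation*.

**Theorem 1. (Coordinated Control):** *Let $q\ge2$. If (L) holds, then for almost every $\theta$, $X$ controls $G$ with random schedules at horizon $n$. If (L) fails, then $X$ does not control $G$ for any $\theta$ or horizon, even with shared randomness and full observation of the past.*

For one driver the horizon $n$ is optimal, since $q^T$ schedules must span a space of dimension $q^n$.

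**Theorem 2. (Top of the Hierarchy):** *Let $q\ge2$, $n\ge2$ and $n^3+n^2+n\le j\le\infty$. Then $X$ structurally controls $G$ with class-$j$ IPs iff (L) and (A) hold.*

**Theorem 3. (Bottom of the Hierarchy):** *Let $n\ge2$.*

*(a) Suppose that $G$ has a cycle cover and $q\ge3$. For every $j\ge1$, $X$ structurally controls $G$ with class-$j$ IPs iff (A) holds. Any one node of the source component then suffices.*

*(b) Suppose that $G$ has no cycle cover and $q\ge2$. A single driver $x$ structurally controls $G$ with class-1 IPs iff (L) holds and $pa(x)=pa(V)$.*

Class 0 never suffices when $n\ge2$, because a driver's final value is then independent of the other nodes.

## 6 From Linear Systems to CBNs

### 6.1 Formal Parametrizations

A *formal parametrization* over a field $K$ is a family of $K$-valued tables $\theta_v$ with $\sum_a\theta_v(a\mid\cdot)=1$. Laws and expectations are defined by the usual sums of products. We use two elementary principles.

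*Lifting.* Under a schedule, every probability is a polynomial with integer coefficients in the entries $\theta_v(a\mid\cdot)$, $a\ne0$. The same is true of any minor of a matrix of such probabilities. If the minor is nonzero at a formal parametrization over any field, it is a nonzero polynomial. It is then nonzero for almost every real $\theta$. If the formal parametrization is quiet, the minor is also nonzero for almost every quiet $\theta$.

*Products.* If $q=q_1q_2$, we may run a $q_1$-state and a $q_2$-state network side by side on $G$. The resulting matrices of probabilities are Kronecker products, so their ranks multiply. Quietness is preserved.

We may therefore work with one prime power $q=p^e$ at a time. Let $K$ be the algebraic closure of $\mathbb F_p$, and identify $Q$ with $\mathbb F_q\subset K$, matching the zeros.

Call $A\in K^{V\times V}$ *admissible* if $A_{vu}\neq0$ only when $u\to v$ is an edge and $v\notin X$. Such a matrix defines the linear system
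$$z_t=Az_{t-1}+\sum_{x\in X}w_{t,x}e_x, \tag{1}$$
where $e_x$ is a coordinate vector. It also defines the tables
$$\theta^A_v(a\mid z)=1-\big((Az)_v-a\big)^{q-1},\qquad v\notin X .$$
The polynomials $1-(y-a)^{q-1}$, for $a\in\mathbb F_q$, are the Lagrange basis on $\mathbb F_q$. Hence
$$\sum_{a\in\mathbb F_q}\theta^A_v(a\mid z)\,a^i=(Az)_v^{\,i}\qquad(0\le i<q). \tag{2}$$
Thus $\theta^A$ is a formal parametrization, and it is quiet. The value $(Az)_v$ usually lies outside $\mathbb F_q$, so $\theta^A$ need not be deterministic.

Call a polynomial *reduced* if it has degree less than $q$ in each variable. Every $K$-valued function of $\mathbb F_q$-valued variables has a unique reduced polynomial. Write $[f]$ for the class of $f$ modulo the ideal generated by the $q$-th powers of the variables. Since
$$\Big(\sum_i c_iy_i\Big)^q=\sum_i c_i^qy_i^q, \tag{3}$$
every linear substitution $C$ gives a well-defined map $[f]\mapsto[f\circ C]$. These maps respect composition. Composing with a one-sided inverse shows that the map is injective when $C$ is surjective, and surjective when $C$ is injective.

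**Lemma 1. (Leading Moments):** *Let $f$ be a reduced polynomial of degree $d$ in the variables $z_{t,v}$, with leading homogeneous part $f_d$. Let $\Lambda$ be the linear map sending $(z_0,w)$ to the trajectory of (1). Under $\theta^A$, the reduced polynomial of $\mathbb E[f\mid z_0,do(w)]$ has degree at most $d$, and its part of degree $d$ represents $[f_d\circ\Lambda]$.*

**Proof:** Sum out the variables $z_{t,v}$ with $t\ge1$ and $v\notin X$, one at a time, latest first. After each summation, reduce the polynomial.

By (2), summing out $z_{t,v}$ from a reduced polynomial substitutes the linear form $(Az_{t-1})_v$ for that variable. This does not raise the degree. Reduction replaces $y^q$ by $y$, and so lowers the degree of each monomial that it affects. In degree $d$, it simply deletes the monomials divisible by the $q$-th power of a variable.

Each step therefore acts on the class of the degree-$d$ part as a linear substitution. By (3), these actions compose, and their composition is substitution of $\Lambda$. $\blacksquare$

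### 6.2 Lin's Construction in Characteristic $p$

We need Lin's theorem over $K$. The following is his cactus construction, with a proof valid in any characteristic.

Under (L), Hall's theorem assigns distinct parents to the nodes of $V\setminus X$. The matched edges partition $V$ into cycles and *stems*, which are paths starting at drivers. By reachability, the cycles can be ordered so that each has an *entry edge* from a stem or an earlier cycle. Fix one entry edge for each cycle. We say that the cycle *hangs* from the piece containing the tail of that edge.

**Lemma 2. (Cactus):** *Assume (L), and fix any such matching. There is an admissible $A$, supported exactly on the matched and entry edges and equal to 1 along stems, such that the vectors $A^ke_x$, for $x\in X$ and $0\le k<n$, span $K^V$.*

**Proof:** Give weight 1 to stem edges and entry edges. Give weight $c_i\ne0$ to every edge of the $i$-th cycle. Since $K$ is infinite, the $c_i$ can be chosen so that no two cycles share an eigenvalue.

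Suppose that the vectors do not span. By the Cayley–Hamilton theorem their annihilator is $A$-invariant. It therefore contains a row vector $y\neq0$ with $yA=\lambda y$, and $y$ vanishes on $X$.

Suppose that $y$ is nonzero on some cycle. Call such a cycle *terminal* if $y$ vanishes on every cycle hanging from it. On a terminal cycle $\Gamma$, the restriction of $y$ is an eigenvector. Hence $\Gamma$ is unique, $\lambda\ne0$, and $y$ has no zero entry on $\Gamma$. By uniqueness, every cycle on which $y$ is nonzero lies on the chain of pieces from $\Gamma$ up to a stem.

Let $\Gamma$ hang from $\Gamma'$ by the edge $u\to v$. Then $y_{\Gamma'}$ is $y_v$ times row $u$ of $(\lambda I-A_{\Gamma'})^{-1}$. If $\Gamma'$ is a cycle of length $m$, weight $c$ and shift matrix $J$, this inverse is
$$(\lambda^m-c^m)^{-1}\sum_{i=0}^{m-1}\lambda^{m-1-i}c^iJ^i .$$
It has no zero entry, so the argument can be repeated one piece higher. When $\Gamma'$ is a stem, the entry of row $u$ at the driver is a power of $\lambda^{-1}$. This contradicts $y_X=0$.

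So $y$ vanishes on all cycles. Along each stem edge $u\to v$ we then have $y_v=\lambda y_u$. Starting from the drivers, this gives $y=0$, a contradiction. $\blacksquare$

### 6.3 Target Control and Proof of Theorem 1

Fix a target set $O\subseteq V$ and a horizon $T$. For a prime $p$, let $r_p$ be the maximal rank of the map $w\mapsto z_{T,O}$ in (1), with $z_0=0$, over admissible matrices in characteristic $p$. Let $q_p$ be the largest power of $p$ dividing $q$.

**Proposition 1. (Transfer):** *For every $q\ge2$ and almost every $\theta$, the laws of $\mathbf z_{T,O}$ under schedules span a space of dimension at least $\prod_{p\mid q}q_p^{\,r_p}$. The same holds if the $T$ steps are preceded by any fixed schedule.*

**Proof:** By the product principle, assume that $q=p^e$. Choose $A$ and $O'\subseteq O$ with $|O'|=r_p$ such that the linear map $C:w\mapsto z_{T,O'}$ is surjective.

Let $f\ne0$ be a reduced polynomial of degree $d$ in $z_{T,O'}$. Apply Lemma 1, and substitute the fixed values of the initial state and the preceding schedule. Terms containing those variables have degree less than $d$ in $w$. The degree-$d$ part of the function $w\mapsto\mathbb E[f\mid do(w)]$ therefore represents $[f_d\circ C]$, which is nonzero.

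Thus the matrix $\mathbb P(z_{T,O'}\mid do(w))$ has rank $q^{r_p}$ at $\theta^A$. Lifting completes the proof. $\blacksquare$

Minors of the linear input map are integer polynomials in the entries of $A$. Hence $r_p$ equals the real generic rank for all but finitely many $p$. A driver set that achieves linear target control therefore also controls the joint law of the targets, provided that $q$ is divisible by none of the exceptional primes.

**Proof of Theorem 1:** Under (L), Lemma 2 gives $r_p=n$ for every $p$ when $O=V$ and $T=n$. By Proposition 1, the final laws span $\mathbb R^\Omega$, so their convex hull has interior in the simplex.

Conversely, the final marginal of a node unreachable from $X$ does not depend on the policy. If $S\subseteq V\setminus X$ is a dilation, the final marginal on $S$ is a mixture of $q^{|pa(S)|}<q^{|S|}$ fixed vectors. In either case, all final laws lie in a proper subspace. $\blacksquare$

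### 6.4 Observability

**Proposition 2. (Observability):** *Let there be no drivers, and let $Y\subseteq V$ be a set of sensors. If $Y$ satisfies (L) in the reversed graph, then for almost every $\theta$ the law of $(\mathbf z_{t,Y})_{0\le t<n}$ determines the law of $\mathbf z_0$. Otherwise, for every $\theta$, two distinct initial laws produce the same sensor process.*

**Proof:** Assume first that $q$ is a prime power. Apply Lemma 2 to the reversed graph and transpose. This gives a matrix $A$ for which the linear map $z_0\mapsto(z_{t,Y})_{t<n}$ is injective. By Lemma 1, every reduced homogeneous polynomial in $z_0$ is the leading part of the conditional expectation of a function of the readings. By induction on degree, every function of $z_0$ is such a conditional expectation. The matrix of conditional laws of the readings thus has rank $q^n$. Lifting and products give the first claim.

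For the converse, the initial value of a node with no path to $Y$ has no effect on the readings. Next, suppose that $S\subseteq V\setminus Y$ and $|ch(S)|<|S|$. Fix the initial values outside $S$. The resulting stochastic matrix from $Q^S$ to $Q^{ch(S)}$ has a nonzero left null vector, whose entries necessarily sum to zero. Two initial laws differing by a multiple of it give the same reading at time 0 and the same law of $\mathbf z_1$. $\blacksquare$

## 7 Control Within the Hierarchy: Justification

We use Wielandt's theorem: a strongly connected aperiodic graph on $s$ nodes has walks of every length at least $(s-1)^2+1$ between any two nodes. Under (A), let $x$ be a driver in the source component, and put $k=n^2$. Then
$$\text{there are walks of every length at least } k \text{ from } x \text{ to every node.} \tag{4}$$

### 7.1 Proof of Theorem 2

**Necessity.** This part holds for every $j$. Theorem 1 gives (L), so every source component contains a driver. If (A) fails, one of the following holds.

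- There are two source components. Take one node from each.
- The source component is a single node without a loop. Take that node and any other.
- The source component is periodic. Take two nodes in different cyclic classes.

In each case, the two variables at time $T$ have no common ancestor in the unrolled network. They are independent under every class-$j$ IP, so the final laws contain no open set.

**Sufficiency.** For each $\omega\in Q^n$, consider the schedule of length $(n+1)k$ in which $x$ takes the value $\omega_i$ at time $ik$, for $1\le i\le n$, and all other driver values are 0.

By Proposition 1 and Lemma 2, for almost every $\theta$ and every $\omega$, the $n$-step continuations of this schedule give final laws spanning $\mathbb R^\Omega$. Go through the $q^n$ values of $\omega$ in turn. For each, choose a continuation $w^\omega$ whose final law lies outside the span of those already chosen. The chosen laws form a basis.

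By (4), at time $ik$ the driver $x$ sees $\omega_1,\dots,\omega_{i-1}$. It can therefore give $\omega$ any distribution. Also by (4), every driver sees all of $\omega$ during the last $n$ steps, and can play its part of $w^\omega$. So every mixture of the basis laws is attainable. The horizon is $(n+1)k+n=n^3+n^2+n$, which bounds the look-back used. $\blacksquare$

### 7.2 Proof of Theorem 3(a)

Necessity was shown above. For sufficiency, all drivers other than $x$ keep their natural CPDs, so assume that $X=\{x\}$. Let $Z$ be the cycle of the cover that contains $x$. Let $\ell=|Z|$ and $U=V\setminus Z$. The *predecessor* of a node of $Z$ is its parent along this cycle.

The driver has no memory of its own. We will build one parametrization in which $Z$ remembers whether a rare event has occurred, while still carrying signals to $U$. Rare events at different times will then move the final law in independent directions.

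**Lemma 3. (One Symbol to Spare):** *Let $q\ge3$, and let each node of $Z\setminus\{x\}$ copy its predecessor. There are quiet CPDs on $U$, positive wherever quietness permits, with the following properties.*

*(i) For each state of $Z$, the one-step transition matrix on $Q^U$ is invertible.*

*(ii) For some $T$, the schedules of length $T$ that avoid the symbol 1 and end in $\ell$ zeros produce laws on $Q^U$ that span $\mathbb R^{Q^U}$.*

**Proof:** Assume that $U\neq\varnothing$, and begin with a prime power $q$. Apply Lemma 2 to the matching given by the cycle cover, with $Z$ as its stem. Under $\theta^A$, the nodes of $Z\setminus\{x\}$ copy their predecessors.

The block $A_U$ is block triangular with invertible cycle blocks. Fix the state of $Z$. By Lemma 1, one step acts on the leading parts of functions of $z_U$ by the invertible substitution $A_U$. This gives (i) at $\theta^A$.

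We have $A^\ell K^V=K^U$, so the vectors $A^ie_x$ with $i\ge\ell$ span $K^U$. They form a periodic sequence, since $A_U$ is an invertible matrix over a finite field. For large $T$, we can thus choose two disjoint sets of input times, all at most $T-\ell$, that contribute the same basis of $K^U$ at time $T$. Call these inputs $w$ and $w'$, and set all other inputs to zero. Then (1) gives
$$z_{T,U}=C(w+w'),$$
with $C$ invertible. If all symbols are allowed, the proof of Proposition 1 already shows that the laws span.

Now let $q\ge3$ and forbid one nonzero symbol. Functions of an input are then polynomials of degree less than $q-1$. Reducing to this form takes leading parts modulo $(q-1)$-th powers. In one variable, substitution of $w+w'$ for $y$ gives a map
$$K[y]/(y^q)\longrightarrow K[w,w']/(w^{q-1},w'^{\,q-1}).$$
This map preserves degrees. For $i\le q-2$, the image of $y^i$ contains $w^i$. The image of $y^{q-1}$ contains $-w^{q-2}w'$, which survives because $q\ge3$. The map is therefore injective, and so are its tensor powers. By Lemma 1, every nonzero function on $Q^U$ has nonzero expectation under some permitted schedule.

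Lifting gives real quiet CPDs with both properties. A general $q\ge3$ has a factor $q_p\ge3$. Forbid a nonzero symbol in that factor only, pad the schedules with initial zeros to a common length, and take products. Relabel a forbidden symbol as 1. Both properties then hold for almost all quiet CPDs, so we may require positivity as well. $\blacksquare$

**The parametrization.** On $U$, use the CPDs of Lemma 3, modified so that a value 1 on a parent in $Z$ is read as 0. Property (i) is unaffected.

On $Z$, use the following *base rule*. A node copies its predecessor if the predecessor is nonzero. If the predecessor is 0 and another parent is nonzero, the node outputs 2 with probability $\varepsilon$ and 0 otherwise. If all parents are 0, it outputs 0.

For a quiet class-1 rule $\kappa$ at $x$, let $P_\kappa$ be the transition matrix on $\Omega$. All these matrices fix $\delta_0$. Let $\kappa_a$ be the quiet rule that outputs $a$ if the predecessor is nonzero, and 0 otherwise. Let $\sigma$ be the state equal to 1 on $Z$ and 0 on $U$.

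For $\varepsilon=0$, two facts hold.

**(F1)** *With the base rule at $x$, the transition matrix is invertible.* It permutes the states of $Z$, and its blocks are invertible by (i).

**(F2)** *Finitely many laws of the form $\delta_\sigma P_{\kappa_{a_1}}\cdots P_{\kappa_{a_m}}$ span $\mathbb R^\Omega$.* Start at $\sigma$ and play a schedule from (ii), with each 0 replaced by 1. All of $Z$ stays nonzero, so the driver outputs the intended symbols. Afterwards $Z$ is again all ones, and the resulting laws on $Q^U$ span. In $\ell$ further steps, write any $y\in Q^Z$ onto $Z$. This is possible because the driver's predecessor is nonzero throughout those steps. For each $y$, the law on $Q^U$ is multiplied by a fixed invertible matrix, by (i). So the laws obtained span $\delta_y\otimes\mathbb R^{Q^U}$ for every $y$.

Fix $\varepsilon>0$ small enough that (F1) and (F2) persist. Let $\tau$ be the state equal to 2 at $x$ and 0 elsewhere, and put $b=\delta_\tau-\delta_0$.

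**Lemma 4. (Spreading):** *The smallest subspace $W$ that contains $b$ and is invariant under $P_\kappa$ for all quiet $\kappa$ has dimension $q^n-1$.*

**Proof:** Start at $\tau$ with the base rule at $x$. Only the values 0 and 2 occur on $Z$, and the number of 2's there never decreases. A 2 is at $x$ at least once in every $\ell$ steps. Any node with a nonzero parent becomes nonzero with positive probability. By (4), after each visit of a 2 to $x$, all of $Z$ is filled $k$ steps later with probability bounded away from zero. Almost surely, $Z$ is eventually all 2's.

The subspace $W$ is closed, and the matrices fix $\delta_0$. Hence $W$ contains $\mu-\delta_0$ for some law $\mu$ under which $Z$ is all 2's.

Now apply $\kappa_1$ repeatedly. After $\ell$ steps $Z$ is all ones, which $U$ reads as zeros. The zero state of $U$ is then absorbing, and is entered with positive probability from every state. Taking the limit gives $\delta_\sigma-\delta_0\in W$.

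By (F2), $W+\mathbb R\delta_0=\mathbb R^\Omega$. All vectors of $W$ sum to zero, so $\dim W=q^n-1$. $\blacksquare$

**One sequence of rules.** We now use an argument from switched linear systems (cf. Ge, Sun and Lee 2001). By (F1), the invertible matrices are dense among the $P_\kappa$, so they generate the same subspace $W$. For a sequence $s=(P_1,\dots,P_T)$ of invertible ones, let $P_s=P_1\cdots P_T$ and
$$R(s)=\operatorname{span}\{bP_{t+1}\cdots P_T:1\le t\le T\}.$$
Then $W=\sum_sR(s)$.

Choose $s$ maximizing $\dim R(s)$. For any $s'$, the concatenation satisfies $R(s's)=R(s')P_s+R(s)$. Maximality gives $R(s')P_s\subseteq R(s)$, and summing over $s'$ gives $WP_s\subseteq R(s)$. Since $P_s$ is invertible, $\dim R(s)=q^n-1$.

**Conclusion of the proof.** Let the driver follow the rules of $s$, with one change: at time $t$, if all its parents are 0, it outputs 2 with probability $\alpha_t$. This is a class-1 IP.

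At $\alpha=0$ the state remains 0. The derivative of the final law with respect to $\alpha_t$ is therefore $bP_{t+1}\cdots P_T$. The Jacobian in $\alpha$ thus has a nonzero minor of order $q^n-1$.

Keep the driver's rules fixed and let $\theta$ vary. This minor is a nonzero polynomial in $(\theta,\alpha)$. For almost every $\theta$, it is nonzero at some $\alpha\in(0,1)^T$. By the inverse function theorem, the final laws contain an open subset of the simplex. $\blacksquare$

### 7.3 Proof of Theorem 3(b)

**Necessity.** Theorem 1 gives (L). Since there is no cycle cover, some $S\subseteq V$ has $|pa(S)|<|S|$. By (L), $x\in S$, and $D=pa(S)$ has exactly $|S|-1$ elements.

Given $\theta$, the final law is determined by the driver's last CPD and the joint law of $(\mathbf z_{T-1,D},\mathbf z_{T,V\setminus S})$. The latter is a law on $n-1$ variables. The final laws therefore lie in a polynomial image of a set of dimension
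$$(q-1)q^{|pa(x)|}+q^{n-1}-1 .$$
For this to be at least $q^n-1$, we need $|pa(x)|\ge n-1$. Since $pa(x)\subseteq D$, it follows that $S=V$ and $pa(x)=pa(V)$.

**Sufficiency.** We use the argument of Derman and Strauch (1966). Let $D=pa(x)=pa(V)$, and fix a random schedule. Define the class-1 rule at time $t$ to be the conditional law of $\mathbf z_{t,x}$ given $\mathbf z_{t-1,D}$ under that schedule.

Under either policy, the joint law of $(\mathbf z_{t-1,D},\mathbf z_{t,x})$ determines the law of $\mathbf z_t$ in the same way. By induction on $t$, the two policies have the same final law. Now apply Theorem 1. $\blacksquare$

## 8 On Minimum Driver Sets

**Corollary.** *Given $G$ and a set of intervenable nodes, one can find in polynomial time a smallest driver set that structurally controls $G$, or decide that none exists. This holds for random schedules and for class-$\infty$ IPs, and the answer does not depend on $q$. If $G$ is strongly connected and aperiodic and all nodes are intervenable, the minimum is $\max(1,n-\nu)$. Here $\nu$ is the largest number of edges with distinct heads and distinct tails.*

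**Proof:** The case $n=1$ is trivial. A smallest set satisfying (L) and avoiding prescribed nodes can be found in polynomial time (Olshevsky 2015). Given (L), condition (A) depends only on $G$ and is checkable in polynomial time. In a strongly connected graph, (L) says that $X$ is nonempty and that the nodes outside $X$ can be assigned distinct parents. $\blacksquare$

## 9 Related Work

The question and the policy hierarchy come from Nobandegani and Psaromiligkos (2015). Condition (L) and the cactus are due to Lin (1974), with the extension to several inputs due to Shields and Pearson (1976). For linear systems, the matching formula is due to Liu, Slotine and Barabási (2011), and target control is studied by Gao et al. (2014).

The closest earlier work on graphical models is that of Chan and Shachter (1992). They give sufficient conditions for setting deterministic nodes of an influence diagram through disjoint deterministic paths. Probabilistic nodes block those paths. Here every node is probabilistic, the joint law is steered, and the conditions are also necessary.

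Sundaram and Hadjicostis (2013) study structural controllability of linear systems over finite fields. For general graphs they require a sufficiently large field. Lemma 1 avoids such a requirement by taking coefficients in an extension field while keeping the alphabet fixed. The passage from functions on $\mathbb F_q^n$ to truncated polynomials is classical. What is new here, to our knowledge, is its use to certify the rank of a real stochastic network.

For Boolean networks with prescribed rules, minimum driver selection is NP-hard even when all rules are conjunctions (Weiss, Margaliot and Even 2018). Fok, Wong and Ching (2026) bound the number of drivers for particular families of rules. Pickard, Mao and Chen (2026) extend structural controllability to hypergraph dynamics. These works steer a deterministic state.

For unstructured hidden Markov models, Huang et al. (2016) show that observation windows logarithmic in the number of hidden states generically suffice. Their genericity does not cover factored transition matrices, which form a null set. Proposition 2 gives the corresponding observability statement for each graph.

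## 10 Conclusion

Lin's criterion decides exactly when coordinated interventions control the joint distribution of a generic dynamic CBN, for every alphabet size. Drivers that act separately need aperiodicity as well. When a cycle cover exists and $q\ge3$, one driver that sees its parents then suffices.

Like Lin's theorem, these results are qualitative: the reachable open set may be small. We have not settled Theorem 3(a) for $q=2$. Without a cycle cover, the intermediate classes and the case of several class-1 drivers remain open. For proper target sets, Proposition 1 gives only a sufficient condition.
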